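# The Optimal Value of the Group Lasso Determines Its Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of a dataset can be recovered from the optimal value of the group lasso, viewed as a function of the regularization parameter. For the lasso, this function is a quadratic between breakpoints and reveals very little. We prove that the opposite holds when every group has at least two features. For almost every dataset with no more features than examples, the value function determines the data matrix and the targets, up to rotating the examples, rotating within groups, and relabeling groups. An arbitrarily short interval already determines the active part of the problem, up to one further explicit symmetry. If $m$ groups of sizes $d_1,\dots,d_m$ are active, then $\kappa=\sum_{i<j}d_id_j+2\sum_i d_i-m+2$ evaluations are necessary and $\kappa+m$ generic evaluations suffice. The proof shows that the complexified solution path is a projectively normal curve and combines this with a variational argument of Torelli type.

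## 1. Introduction

The group lasso (Yuan and Lin, 2006) selects groups of features by penalizing the sum of their Euclidean norms. It is usually solved over a range of regularization parameters $\lambda$, and the run is summarized by a plot of the objective value or of the group norms. Mishkin and Pilanci (2022) study the continuity of the underlying solution path. Their main obstacle is that the path is curved between breakpoints and is known only implicitly.

We ask what this curvature records. *Can two different group lasso problems have the same optimal value for every $\lambda$?*

For the lasso they can. Near an orthonormal design with $d$ features, the value function is typically a continuously differentiable quadratic spline with $d$ knots, constant beyond the last knot. It is described by $2d+1$ numbers, while the squared loss has $\binom{d+2}{2}$ coefficients.

Our main result is that, once all groups have at least two features, the value function generically determines the problem (Theorem 10). A single scalar curve therefore contains every correlation between features, up to a choice of basis in each group. Nearly all of this information is present in any interval on which the groups are active (Theorem 6), and it survives sampling on a finite grid (Corollary 9). Among generic problems, the number and sizes of the active groups are determined as well (Corollary 7). Finally, any short piece of the plot of group norms on which all groups are active determines the whole path, including its breakpoints (Corollary 8).

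These are identifiability results for exact values. We do not give an efficient or noise-stable reconstruction method.

### 1.1. Related Work

**Solution Paths:** The lasso path is piecewise linear (Osborne et al., 2000; Efron et al., 2004) and can have exponentially many pieces (Mairal and Yu, 2012). The group lasso path is piecewise linear for orthonormal designs (Yuan and Lin, 2006), but only piecewise smooth in general (Bach, 2008). The works closest to ours are Vaiter et al. (2012) and Mishkin and Pilanci (2022, 2023), who prove continuity and sensitivity results for solutions, fits and optimal values. Our Lemma 2 is a version of their reduction to minimal solutions. These papers pass from the data to the path. We know of no earlier recovery theorem from the values or group norms of a problem with two or more groups.

**Recovering Data:** Reconstruction attacks use optimality conditions to infer training data from model *weights* (Balle et al., 2022; Haim et al., 2022). In our setting, known weights would give linear equations for $X^\top X$ and $X^\top y$, but we observe no weights. With one group, our question is elementary: a Legendre transform in $\lambda^2$ gives a rational function of the kind found in secular equations (Gander et al., 1989), and its poles and residues give the answer. With several groups, the optimality conditions are an inhomogeneous form of the multivariate eigenvalue problem (Chu and Watterson, 1993), and this argument no longer applies.

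**Torelli Theorems:** We prove that a map is generically injective by recovering a point from the image of the differential. This strategy comes from Hodge theory (Carlson and Griffiths, 1980; Donagi, 1983; Cox et al., 1987). We also use the Cohen–Macaulay property of certain Segre products (Goto and Watanabe, 1978). The passage from intervals to finite grids is a standard dimension count, in the spirit of Sontag (2002).

## 2. Notation

Let $\mathcal B=\{b_1,\dots,b_m\}$ partition $\{1,\dots,d\}$ into blocks of sizes $d_i$. We abbreviate $w_{b_i}$ to $w_i$ and $X_{b_i}$ to $X_i$, and reserve the subscripts $a,a'$ for single coordinates. For $\mathcal A\subseteq\mathcal B$, the number of features in $\mathcal A$ is $|\mathcal A|$. Norms of vectors are Euclidean.

For $\tau\in\mathbb R^m$, the matrix $D_\tau$ is block-diagonal with blocks $\tau_iI$. A *block isometry* is an orthogonal matrix that maps the coordinate subspace of each block of one partition onto that of a block of another. A *quadratic* is a polynomial of degree at most two. Tildes mark a second, competing problem. "Almost every" refers to Lebesgue measure.

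## 3. The Value Function

A *loss* is a convex quadratic that is bounded below,
$$\ell(w)=\tfrac12w^\top Gw-g^\top w+c.$$
Data $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$ give the loss $\frac12\|Xw-y\|^2$, and every loss has this form up to an additive constant. The *value function* is
$$p(\lambda)=\min_w\ \ell(w)+\lambda\sum_{i=1}^m\|w_i\|,\qquad\lambda>0.\tag{1}$$
Write $v=g-Gw=X^\top(y-Xw)$ for the correlation vector and $\mu_i=\|w_i\|$ for the group norms. The weights $w$ are optimal if and only if
$$\|v_i\|\le\lambda\quad\text{and}\quad\lambda w_i=\mu_iv_i\quad\text{for all }i.\tag{2}$$
When $G\succ0$, we also describe $\ell$ by $C=G^{-1}$, $\beta=Cg$ and $\rho=\min\ell$. Then $w=\beta-Cv$, and $v$ is the unique maximizer in the dual problem
$$p(\lambda)=\max\{q(v):\|v_i\|\le\lambda\text{ for all }i\},\qquad q(v)=\rho+\beta^\top v-\tfrac12v^\top Cv.\tag{3}$$

Two losses are *congruent* if $\tilde\ell(Lw)=\ell(w)$ for a block isometry $L$. Congruent losses have the same value function. There is a second symmetry when all constraints in Eq. (3) are tight. Call two strictly convex losses *shift-equivalent* if
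$$\tilde C=L(C-D_\tau)L^\top,\qquad\tilde\beta=L\beta,\qquad\tilde\rho=\rho\tag{4}$$
for a block isometry $L$ and some $\tau$ with $\sum_i\tau_i=0$. Congruence is the case $\tau=0$.

**Proposition 1** *Suppose Eq. (4) holds and every block of $w(\lambda)$ is non-zero. Then $\tilde p(\lambda)=p(\lambda)$ if and only if $\mu_i+\tau_i\lambda\ge0$ for all $i$. In that case $\tilde w=L(w+D_\tau v)$, and its group norms are the numbers $\mu_i+\tau_i\lambda$.*

A short interval can therefore reveal at most the shift-equivalence class. Subtracting the dimensions of both symmetries from the number of coefficients of $\ell$ leaves
$$\kappa(\mathcal B)=\binom{d+2}{2}-\sum_i\binom{d_i}{2}-(m-1)=\sum_{i<j}d_id_j+2d-m+2.\tag{5}$$
This number strictly increases when a block is enlarged or added.

We will not assume that a competing problem has full rank or unique solutions. The next lemma lets us avoid such assumptions. Say that $\ell$ is *regular* on an open interval $\Lambda$ if, for each $\lambda\in\Lambda$, Eq. (1) has a solution with no zero block at which the objective has positive definite Hessian. That solution is then unique. Let $\ell_{\mathcal A}$ be the restriction of $\ell$ to weights supported on $\mathcal A$.

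**Lemma 2** *If $p$ is strictly increasing on $\Lambda$, then there are a subinterval and a non-empty $\mathcal A\subseteq\mathcal B$ such that, on the subinterval, $\ell_{\mathcal A}$ is regular and has value function $p$.*

For a regular loss, define the *variation space*
$$\mathcal V(\ell)=\{\lambda\mapsto h(w(\lambda)):h\text{ is a quadratic}\}.$$
This is a space of functions on $\Lambda$. It consists of the first-order changes in $p$ caused by perturbing the loss.

**Lemma 3** *Let $\ell$ be regular on $\Lambda$. The derivative of $p(\lambda)$ along a $C^1$ family of losses through $\ell$ with velocity $h$ is $h(w(\lambda))$, and $dp/d\lambda=\sum_i\mu_i$. Moreover, $\dim\mathcal V(\ell)\le\kappa(\mathcal B)$.*

Appendix A contains the proofs for this section.

## 4. Recovering the Data

We now show that the variation space identifies the loss. Proofs are in Appendix B.

Suppose $G\succ0$ and all blocks are active. Regard $w=\beta-Cv$ as an affine function of $v$. By Eq. (2), the following polynomials in $(\lambda,\mu,v)$ vanish along the path, for every $i$ and all $a,a'\in b_i$:
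$$\begin{gathered}\lambda w_a-\mu_iv_a,\qquad v_aw_{a'}-v_{a'}w_a,\\ v_i^\top v_i-\lambda^2,\qquad v_i^\top w_i-\lambda\mu_i,\qquad w_i^\top w_i-\mu_i^2.\end{gathered}\tag{6}$$
Let $\Gamma\subset\mathbb C^{1+m+d}$ be their common zero set.

**Proposition 4** *Suppose every $d_i\ge2$. For almost every $(C,\beta)$, the set $\Gamma$ is an irreducible curve, so a polynomial that vanishes at infinitely many of its points vanishes on all of it. Moreover:*

*(a) The functions $1$, $\lambda$, $\mu_1,\dots,\mu_m$ and the coordinates of $v$ are linearly independent on $\Gamma$.*

*(b) Every quadratic vanishing on $\Gamma$ is a linear combination of the polynomials in Eq. (6).*

*(c) If $f$ is a rational function on $\Gamma$ and $f^2$ agrees with a quadratic, then $f$ agrees with an affine function of $(\lambda,\mu,v)$.*

The hypothesis $d_i\ge2$ enters here. For a singleton block, $v_i^2-\lambda^2$ factors, and for the lasso the curve splits into lines.

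Part (c) lets us recover the linear functions of the weights from the quadratic ones. To compare problems of different shapes, write $\tilde{\mathcal B}\preceq\mathcal B$ if either $\kappa(\tilde{\mathcal B})<\kappa(\mathcal B)$, or the two are equal and $\tilde m\le m$. This holds in particular when the partitions have the same block sizes.

**Lemma 5** *Let $\ell$ be strictly convex, regular on $\Lambda$, and satisfy the conclusions of Proposition 4. Let $\tilde\ell$ be regular on $\Lambda$, with $\tilde{\mathcal B}\preceq\mathcal B$. If $\tilde p=p$ on $\Lambda$ and $\mathcal V(\ell)\subseteq\mathcal V(\tilde\ell)$, then the two losses are shift-equivalent.*

If a positive-measure set of losses had inequivalent competitors, we could choose the competitor smoothly and differentiate the identity $\tilde p=p$. That would give the inclusion in Lemma 5, and hence a contradiction.

To state the resulting theorem, call an open interval $\Lambda$ an *arc* with active set $\mathcal A$ if, for every $\lambda\in\Lambda$, some solution has exactly the non-zero blocks $\mathcal A$. The arc is *admissible* if $0<|\mathcal A|\le n$ and every block in $\mathcal A$ has at least two features. The full problem may have more features than examples.

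**Theorem 6** *Fix $n$ and $\mathcal B$. For almost every $(X,y)$, the following holds on every admissible arc $\Lambda$, with active set $\mathcal A$. If $\tilde\ell$ is any loss with $\tilde{\mathcal B}\preceq\mathcal A$ and $\tilde p=p$ on $\Lambda$, then $\tilde\ell$ is strictly convex and shift-equivalent to $\ell_{\mathcal A}$.*

Neither the exceptional set nor the bound on the competitor can simply be removed. If $X^\top X=I$, we may rescale the directions of block $i$ orthogonal to $\beta_i$ without changing $p$. Two independent copies of $(\sqrt2X,\,y/\sqrt2)$ together have the same value function as $(X,y)$. When both problems are generic, however, no bound is needed.

**Corollary 7** *One can discard a null set of datasets for each $n$ and $\mathcal B$ so that the following holds. If two remaining datasets have the same value function on an interval that is an admissible arc for both, then their active losses are shift-equivalent. In particular, their active sets have the same number of blocks and the same block sizes.*

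Observing the group norms removes the shift.

**Corollary 8** *Take $(X,y)$, $\Lambda$ and $\mathcal A$ as in Theorem 6. Suppose a loss $\tilde\ell$ on the blocks $\mathcal A$ has solutions with $\|\tilde w_i(\lambda)\|=\|w_i(\lambda)\|$ for all $b_i\in\mathcal A$ and $\lambda\in\Lambda$. Then, up to an additive constant, $\tilde\ell$ is congruent to $\ell_{\mathcal A}$ by a block-diagonal orthogonal matrix.*

If $\mathcal A=\mathcal B$, the two problems in Corollary 8 have the same path for all $\lambda$, up to a fixed orthogonal change of basis in each block.

We can also replace the interval by a finite grid.

**Corollary 9** *Take $(X,y)$, $\Lambda$ and $\mathcal A$ as in Theorem 6, and let $\mathcal A$ have $k$ blocks. For almost every choice of $\kappa(\mathcal A)+k$ points in $\Lambda$, any loss on the blocks $\mathcal A$ whose value agrees with $p$ at those points is shift-equivalent to $\ell_{\mathcal A}$.*

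*Conversely, fix fewer than $\kappa(\mathcal A)$ points and let $n>|\mathcal A|$. For almost every $(X_{\mathcal A},y)$, some dataset of the same dimensions has the same values at those points and is not shift-equivalent to it.*

Since $\kappa(\mathcal A)>2k^2$, the two bounds are within a factor $1+1/(2k)$ of each other.

### 4.1. Recovery from the Whole Path

A shift changes the values of $\lambda$ at which blocks leave the active set. The value function does not label the departing block, so a shifted problem might conceivably imitate the original by dropping its blocks in another order. A second variational argument rules this out and gives our main result.

**Theorem 10** *Suppose $n\ge d$ and every block has at least two features. For almost every $(X,y)$, any loss with $\tilde{\mathcal B}\preceq\mathcal B$ and $\tilde p=p$ on $(0,\infty)$ is congruent to $\ell$. If this loss comes from data $(\tilde X,\tilde y)$ with $n$ examples, then*
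$$\tilde X=UXL^\top,\qquad\tilde y=Uy$$
*for an orthogonal matrix $U$ and a block isometry $L$.*

## 5. Conclusion

For generic data of full column rank and groups of size at least two, the group lasso value function is a complete invariant of the problem up to orthogonal symmetry. On a single arc with $m$ active groups, it loses only $m-1$ further parameters of the active problem, and the group norms restore them.

Our results do not cover active sets with singleton blocks or with more features than examples. The second case includes many convex reformulations of gated ReLU networks. There, Eq. (2) admits a continuum of interpolating solutions at $\lambda=0$, so a different model of the curve is needed. It also remains open how much of the data can be recovered from values known to finite precision.

## Appendix A. The Value Function: Proofs

**Proof of Proposition 1.** We may take $L=I$. Since $\|v_i\|=\lambda$ for every $i$,
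$$\tilde q(v)=q(v)+\tfrac12\lambda^2\sum_i\tau_i=p(\lambda).$$
Thus $\tilde p(\lambda)=p(\lambda)$ exactly when $v$ also solves the second dual problem. The weights corresponding to $v$ in that problem are
$$\tilde w=\beta-(C-D_\tau)v,\qquad\text{so that}\qquad\tilde w_i=(\mu_i+\tau_i\lambda)\,v_i/\lambda.$$
They satisfy Eq. (2) exactly when every $\mu_i+\tau_i\lambda\ge0$. ■

**Proof of Lemma 2.** Write $\ell=\frac12\|Xw-y\|^2$ up to a constant. For each $\lambda$, take a solution with the fewest non-zero blocks.

Its vectors $X_iw_i$, over the non-zero blocks, are linearly independent. Indeed, suppose $\sum_ic_iX_iw_i=0$ is a non-trivial relation. Taking the inner product with the residual gives $\sum_ic_i\|w_i\|=0$. The weights $(1+tc_i)w_i$ then remain optimal as $t$ moves away from zero until a block vanishes, which contradicts minimality.

The Hessian of $\|w_i\|$ is positive semi-definite with kernel $\mathrm{Span}(w_i)$. A null vector of the Hessian of the restricted objective therefore has blocks $c_iw_i$ with $\sum_ic_iX_iw_i=0$, so it is zero.

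For each $\mathcal A$, the set of $\lambda$ admitting a solution with support $\mathcal A$ and positive definite restricted Hessian is semialgebraic. These finitely many sets cover $\Lambda$, so one contains an interval. Its support is non-empty because $p$ is not constant there. ■

For invertible $G$, we will use the space of quadratics
$$\mathcal K(\ell)=\Big\{v^\top Aw+v^\top D_tv:\ A\text{ block-diagonal and skew-symmetric},\ \textstyle\sum_it_i=0\Big\}.\tag{7}$$
They may be regarded as polynomials in either $v$ or $w$. They vanish at every stationary point of Eq. (1) with no zero block, because there $w_i$ is parallel to $v_i$ and $\|v_i\|=\lambda$. In the variable $v$, the degree-two part has symmetric matrix $\frac12(CA-AC)+D_t$. Since $A$ commutes with $D_t$,
$$\operatorname{tr}\big(D_t(CA-AC)\big)=0.\tag{8}$$

**Proof of Lemma 3.** By the implicit function theorem, $w(\lambda)$ continues smoothly to a stationary point for all nearby $\lambda$ and all nearby quadratics. For convex quadratics this point is a global minimizer. Both derivative formulas follow from the chain rule and stationarity.

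Suppose $\dim\mathcal V(\ell)>\kappa=\kappa(\mathcal B)$. Then there are $\lambda_0,\dots,\lambda_\kappa$ such that evaluation of quadratics at the points $w(\lambda_j)$ has rank $\kappa+1$. This persists for the continued stationary points under small perturbations of $\ell$. Perturb so that $G$ is positive definite with distinct eigenvalues.

The parameterization in Eq. (7) is now injective. If $\frac12(CA-AC)+D_t=0$, then Eq. (8) gives $t=0$. Hence $A$ commutes with $C$ and is diagonal in an orthonormal eigenbasis of $C$. Being skew-symmetric, it is zero.

The kernel of the evaluation map thus has dimension at least $\sum_i\binom{d_i}2+m-1$. By Eq. (5), its rank is at most $\kappa$, a contradiction. ■

## Appendix B. Recovering the Data: Proofs

We use the following standard facts about semialgebraic sets (Bochnak et al., 1998; van den Dries, 1998).

- Sets defined by first-order formulas in polynomial inequalities are semialgebraic. Such a set is null unless it contains an open set. In $\mathbb R$, it is a finite union of points and intervals.
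- If every point of a non-empty open semialgebraic set has a witness in a semialgebraic relation, the witness can be chosen as a $C^1$ function on a smaller non-empty open set.
- Semialgebraic maps do not increase dimension. If all fibers have dimension at most $e$, they decrease it by at most $e$.

We also use the following facts about finitely generated graded $\mathbb C$-algebras (Bruns and Herzog, 1993; Goto and Watanabe, 1978).

- The ring $\bigoplus_kH^0(Y,\mathcal O(k))$ of an irreducible smooth projective variety of positive dimension is Cohen–Macaulay (CM) if $H^j(Y,\mathcal O(k))=0$ for all $k$ and all $0<j<\dim Y$.
- Tensor products over $\mathbb C$ of CM algebras are CM. So is the quotient of a CM algebra by $e$ linear forms that lower its dimension by $e$.
- A CM ring that is regular in codimension one is normal (Serre's criterion).

**Proof of Proposition 4.** Homogenize Eq. (6) by setting $w=x_0\beta-Cv$. Let $R$ be the quotient of $\mathbb C[x_0,\lambda,\mu,v]$ by the resulting quadrics. We show that $R$ is a normal domain of dimension two for all complex $(C,\beta)$, with $C$ symmetric, outside a proper algebraic subset. The real points of that subset form a null set.

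*Step 1: one block.* Treat $\lambda_i,v_i,\mu_i,w_i$ as independent variables. Let $R_i$ be their polynomial ring modulo the polynomials of block $i$ in Eq. (6), with $\lambda_i$ in place of $\lambda$.

The first line of Eq. (6) lists the $2\times2$ minors of
$$\begin{pmatrix}\lambda_i&v_i^\top\\ \mu_i&w_i^\top\end{pmatrix}.$$
The quotient by these minors is the Segre ring $\bigoplus_k\mathbb C[z_0,z]_k\otimes\mathbb C[s,t]_k$, in which the two rows become $s(z_0,z^\top)$ and $t(z_0,z^\top)$. The second line of Eq. (6) becomes $z^\top z-z_0^2$ multiplied by $s^2$, $st$ and $t^2$. Hence
$$R_i=\bigoplus_{k\ge0}H^0\big(Q_i\times\mathbb P^1,\mathcal O(k,k)\big),\qquad Q_i=\{z^\top z=z_0^2\}\subset\mathbb P^{d_i}.$$

As $d_i\ge2$, the quadric $Q_i$ is smooth, irreducible and of positive dimension. On both $Q_i$ and $\mathbb P^1$, the sheaf $\mathcal O(k)$ has cohomology only in degree zero when $k\ge0$, and at most in top degree when $k<0$. By the Künneth formula, $\mathcal O(k,k)$ has no intermediate cohomology. So $R_i$ is CM of dimension $d_i+1$, and the cone $Z_i=\operatorname{Spec}R_i$ is smooth away from its vertex.

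It follows that $\mathbb C[x_0]\otimes R_1\otimes\dots\otimes R_m$ is CM of dimension $d+m+1$. The ring $R$ is its quotient by the $d+m-1$ linear forms
$$\lambda_i-\lambda_1\quad(2\le i\le m),\qquad w-x_0\beta+Cv.\tag{9}$$

*Step 2: a smooth locus.* Let $N_i\subset Z_i$ be the locus where $\lambda_i=\mu_i=0$ and $v_i=0$. It contains the vertex. The function $\lambda_i$ has non-zero differential on $Z_i\setminus N_i$, as the following motions within $Z_i$ show.

- If $\lambda_i\ne0$, scale the matrix.
- If $\mu_i\neq0$, add a multiple of the second row to the first.
- If $v_i\ne0$, apply the infinitesimal isometry $(z_0,z)\mapsto(e^\top z,\,z_0e)$ of $z^\top z-z_0^2$ to both rows, where $e^\top v_i\neq0$.

Therefore the equations $\lambda_1=\dots=\lambda_m$ cut $\prod_i(Z_i\setminus N_i)$ transversally, in a smooth variety $Z^\circ$ of dimension $d+1$.

*Step 3: generic sections avoid the $N_i$.* Every non-zero point of $\operatorname{Spec}R$ has $(x_0,v)\ne0$, since otherwise $w$, $\lambda$ and $\mu$ vanish too.

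Consider points with $\lambda=0$. In block $i$, either $v_i=0$, or else $v_i^\top v_i=0$ and $w_i\in\mathbb Cv_i$. The possible pairs $(v_i,w_i)$ thus form a cone of dimension $d_i$. On $N_i$ we have $v_i=0$ and $w_i^\top w_i=0$, which leaves dimension $d_i-1$.

Suppose $x_0\neq0$ and some block lies in $N_i$. Scale so that $x_0=1$. Then $\beta=w+Cv$ with $(v,w)$ in a fixed set of dimension $d-1$. This fails for generic $(C,\beta)$.

Suppose instead that $x_0=\lambda=0$. Then $v\ne0$, and $[v:w]$ lies in a fixed projective set of dimension $d-1$. For each such point, $Cv=-w$ imposes $d$ independent linear conditions on the symmetric matrix $C$. This fails for generic $C$.

Hence, generically, all non-zero points of $\operatorname{Spec}R$ lie in $\mathbb C\times Z^\circ$.

*Step 4: normality.* Where $(x_0,v)\ne0$, the expression $w-x_0\beta+Cv$ is a submersion as a function of $(C,\beta)$. By generic smoothness, for generic $(C,\beta)$ its zero set in this part of $\mathbb C\times Z^\circ$ is cut out transversally. So $\operatorname{Spec}R$ is smooth of dimension two away from the origin. Its dimension is at least two because Eq. (9) has $d+m-1$ forms.

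These forms therefore lower the dimension by exactly their number, and $R$ is CM. It is regular in codimension one, hence normal. A normal Noetherian ring is a product of domains, and $R$ has no non-trivial idempotents because its degree-zero part is $\mathbb C$. Thus $R$ is a domain.

*Step 5: consequences.* The ideal of $R$ is generated by quadrics, so $x_0\neq0$ in $R$. Hence $\Gamma$ is the non-empty chart $x_0=1$ of the irreducible curve $\operatorname{Proj}R$. The ideal is prime, so it contains every form vanishing on $\Gamma$. Its parts of degree one and two give (a) and (b).

In (c), the element $x_0f$ of the fraction field is homogeneous of degree one, and its square lies in $R$. By normality it lies in $R$, so it is a linear form. ■

**Proof of Lemma 5.** The path over $\Lambda$ is an infinite subset of $\Gamma$. A polynomial identity in $(\lambda,\mu,v)$ therefore holds on $\Lambda$ if and only if it holds on $\Gamma$.

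The involution $(\lambda,\mu,v)\mapsto(-\lambda,-\mu,v)$ preserves $\Gamma$. We call functions *even* or *odd* with respect to it. In Eq. (6), the polynomials $\lambda w_a-\mu_iv_a$ are odd and the others are even. By Proposition 4(a), an affine function that is real on $\Lambda$ has real coefficients.

*Step 1: the variation spaces are equal.* Suppose a real quadratic in $v$ alone vanishes on $\Lambda$. By Proposition 4(b), it is a combination of the polynomials in Eq. (6). Each monomial $\mu_iv_a$, $\lambda\mu_i$ or $\mu_i^2$ that occurs there occurs in only one of them, so those polynomials have coefficient zero. Cancelling $\lambda^2$ forces the coefficients of the $v_i^\top v_i-\lambda^2$ to sum to zero. We conclude that
$$\text{every quadratic in }v\text{ that vanishes on }\Lambda\text{ lies in }\mathcal K(\ell).\tag{10}$$
Since $v$ and $w$ are related by an affine bijection, $\dim\mathcal V(\ell)\ge\kappa(\mathcal B)$. With Lemma 3, this gives
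$$\kappa(\mathcal B)\le\dim\mathcal V(\ell)\le\dim\mathcal V(\tilde\ell)\le\kappa(\tilde{\mathcal B})\le\kappa(\mathcal B).$$
So $\mathcal V(\tilde\ell)=\mathcal V(\ell)$ and $\kappa(\tilde{\mathcal B})=\kappa(\mathcal B)$. The definition of $\preceq$ now gives $\tilde m\le m$.

*Step 2: taking square roots.* Each coordinate $\tilde w_a$ and its square lie in $\mathcal V(\tilde\ell)=\mathcal V(\ell)$. Both are therefore quadratics in $v$. By Proposition 4(c), $\tilde w_a$ is affine in $(\lambda,\mu,v)$. It is even, so it is affine in $v$ alone. The same then holds for $\tilde v=\tilde g-\tilde G\tilde w$.

The group norm $\tilde\mu_j=\tilde v_j^\top\tilde w_j/\lambda$ is an odd rational function on $\Gamma$. Its square is the quadratic $\tilde w_j^\top\tilde w_j$. Applying Proposition 4(c) again,
$$\tilde\mu_j=\sum_iM_{ji}\mu_i+\tau_j\lambda$$
for real constants $M_{ji}$ and $\tau_j$. Differentiating $\tilde p=p$ in $\lambda$ gives $\sum_j\tilde\mu_j=\sum_i\mu_i$. By Proposition 4(a), every column of $M$ sums to one and $\sum_j\tau_j=0$.

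*Step 3: matching the blocks.* Let $a$ be a coordinate in block $j$ of the competitor. The expression $\tilde\mu_j\tilde v_a-\lambda\tilde w_a$ is an odd quadratic that vanishes on $\Gamma$. By Proposition 4(b), there are vectors $u_i$ for which
$$\tilde\mu_j\tilde v_a-\lambda\tilde w_a=\sum_iu_i^\top(\mu_iv_i-\lambda w_i)$$
as polynomials. Comparing coefficients of $\mu_i$ gives $M_{ji}\tilde v_a=u_i^\top v_i$.

If $M_{ji}\neq0$, then $\tilde v_j$ is therefore a linear function of $v_i$ alone. Since $\tilde v_j\ne0$, this happens for at most one $i$ in each row of $M$. Every column sums to one and $\tilde m\le m$, so $M$ is a permutation matrix.

Relabel the blocks so that $M=I$. We now have a block-diagonal matrix $L$, with possibly rectangular blocks $L_i$, such that
$$\tilde v=Lv,\qquad\tilde w=L(w+D_\tau v)=L\big(\beta-(C-D_\tau)v\big).$$

*Step 4: $L$ is orthogonal.* Substitute these expressions into $\tilde G\tilde w+\tilde v=\tilde g$. Proposition 4(a) gives
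$$\tilde GL(C-D_\tau)=L,\qquad\tilde GL\beta=\tilde g.\tag{11}$$
Multiplying the first identity on the left by $(C-D_\tau)L^\top$ shows that $(C-D_\tau)L^\top L$ is symmetric. The block-diagonal symmetric matrix $S=L^\top L-I$ thus commutes with $C-D_\tau$. It also commutes with $D_\tau$, and hence with $C$.

On $\Lambda$ we have $\|L_iv_i\|=\lambda=\|v_i\|$, so $v^\top Sv=0$. By Eq. (10),
$$S-D_t=\tfrac12(CA-AC)$$
for some $A$ and $t$ as in Eq. (7). In the trace inner product, the right side is orthogonal to $S$ because $SC=CS$, and to $D_t$ by Eq. (8). It is therefore zero, and $S=D_t$. Now $\|L_iv_i\|=\|v_i\|$ forces $t_i=0$, so $L^\top L=I$.

In particular $\tilde d_i\ge d_i$ for all $i$. Equality holds because $\kappa(\tilde{\mathcal B})=\kappa(\mathcal B)$, so $L$ is a block isometry. Eq. (11) shows that $\tilde G$ is invertible, with $\tilde C=L(C-D_\tau)L^\top$ and $\tilde\beta=L\beta$. Finally, Eq. (3) gives
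$$0=\tilde p-p=\tilde\rho-\rho+\tfrac12\lambda^2\sum_i\tau_i=\tilde\rho-\rho.\qquad■$$

**Proof of Theorem 6.** Fix $\mathcal A$ with all blocks of size at least two, and fix a partition $\tilde{\mathcal A}\preceq\mathcal A$. Call a strictly convex loss $\ell$ on $\mathcal A$ *bad* if there are an interval and a loss $\tilde\ell$ on $\tilde{\mathcal A}$ such that both losses are regular on the interval, their values agree there, and they are not shift-equivalent. The bad set is semialgebraic.

Suppose it is not null. Then, on some open set of losses, we can choose $\tilde\ell=T(\ell)$ and the endpoints of the interval as $C^1$ functions of $\ell$. Shrink the open set so that a single interval $\Lambda$ works throughout. Choose $\ell$ in this set satisfying Proposition 4.

Differentiate the equality of values in the direction of an arbitrary quadratic $h$. Lemma 3 gives
$$h(w(\lambda))=\big(dT_\ell\,h\big)(\tilde w(\lambda))\qquad\text{for all }\lambda\in\Lambda.$$
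Here $dT_\ell\,h$ is a quadratic that does not depend on $\lambda$. Hence $\mathcal V(\ell)\subseteq\mathcal V(T(\ell))$, and Lemma 5 contradicts the choice of $T$. So the bad set is null.

Up to relabeling, there are finitely many $\tilde{\mathcal A}\preceq\mathcal A$. Take the union of their bad sets and the exceptional set of Proposition 4. This union is invariant under adding constants to the loss, so it corresponds to a null set of pairs $(G,g)$.

When $|\mathcal A|\le n$, the matrix $X_{\mathcal A}$ has full column rank almost everywhere. At such points the map $(X,y)\mapsto(X_{\mathcal A}^\top X_{\mathcal A},X_{\mathcal A}^\top y)$ is a submersion. For almost every dataset, each of the finitely many relevant losses $\ell_{\mathcal A}$ is therefore strictly convex and avoids these null sets.

Now let $\Lambda$ and $\tilde\ell$ be as in the theorem. The loss $\ell_{\mathcal A}$ is regular on $\Lambda$ and has value function $p$, which is strictly increasing by Lemma 3. Lemma 2 gives $\tilde{\mathcal A}\subseteq\tilde{\mathcal B}$ such that $\tilde\ell_{\tilde{\mathcal A}}$ is regular with value function $p$ on a subinterval. Since $\tilde{\mathcal A}\preceq\mathcal A$, the losses $\tilde\ell_{\tilde{\mathcal A}}$ and $\ell_{\mathcal A}$ are shift-equivalent. Then $\kappa(\tilde{\mathcal A})=\kappa(\mathcal A)\ge\kappa(\tilde{\mathcal B})$, which forces $\tilde{\mathcal A}=\tilde{\mathcal B}$. ■

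**Proof of Corollary 7.** Discard the exceptional sets of Theorem 6. Any two partitions are comparable under $\preceq$, so we may assume $\tilde{\mathcal A}\preceq\mathcal A$. Apply the theorem with competitor $\tilde\ell_{\tilde{\mathcal A}}$. ■

**Proof of Corollary 8.** A value function is concave, and the sum of the group norms of any solution is a supergradient. Hence $\tilde p-p$ is constant on $\Lambda$. Subtract this constant from $\tilde\ell$ and apply Theorem 6.

Let $\pi$ be the permutation of blocks induced by $L$. Proposition 1 and the hypothesis give $\mu_{\pi(i)}=\tilde\mu_{\pi(i)}=\mu_i+\tau_i\lambda$ on $\Lambda$. By Proposition 4(a), $\pi$ is the identity and $\tau=0$. ■

**Proof of Corollary 9.** Write $\kappa=\kappa(\mathcal A)$. Every competitor is congruent to one for which the diagonal blocks of $\tilde G$ are diagonal matrices. Such losses form a semialgebraic set of dimension at most $\kappa+k-1$.

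By Theorem 6, an inequivalent competitor agrees with $p$ on no subinterval of $\Lambda$, and hence at only finitely many points. Consider the pairs formed by such a competitor and a $(\kappa+k)$-tuple of its agreement points. They form a semialgebraic set of dimension at most $\kappa+k-1$, whose projection to $\Lambda^{\kappa+k}$ is null.

For the converse, let $N=\binom{|\mathcal A|+2}{2}$. Since $n>|\mathcal A|$, the full-rank matrices $[X_{\mathcal A},y]$ map submersively onto an open set of losses in $\mathbb R^N$. Each shift-equivalence class has dimension at most $N-\kappa$.

On this open set, consider the semialgebraic map recording the values at $s<\kappa$ fixed points. The union of its fibers of dimension at most $N-\kappa$ has dimension at most $N-\kappa+s<N$. Almost every loss therefore lies in a fiber of larger dimension than its equivalence class. ■

### B.1. Recovery from the Whole Path: Proofs

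**Lemma 11** *Suppose every $d_i\geq2$. For almost every strictly convex loss and every $1\le s<m$, there is an arc with exactly $s$ active blocks. On this arc, each inactive block satisfies $0<\|v_i\|<\lambda$ for all but finitely many $\lambda$.*

**Proof** Restriction to $\mathcal A$ is a linear surjection on quadratics. We may therefore assume that every $\ell_{\mathcal A}$ with $\mathcal A\neq\emptyset$ satisfies Proposition 4. We also assume that every block of $g$ and of $\beta$ is non-zero.

The path is continuous and semialgebraic, so finitely many breakpoints divide $(0,\infty)$ into arcs. All blocks are active for small $\lambda$, because $w(\lambda)\to\beta$. None is active for large $\lambda$.

Suppose two blocks vanish at the right endpoint of an arc whose active set $\mathcal A$ has $k$ blocks. Let $(C^{\mathcal A},\beta^{\mathcal A})$ be the parameters of $\ell_{\mathcal A}$. At that endpoint,
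$$\beta^{\mathcal A}=w_{\mathcal A}+C^{\mathcal A}v_{\mathcal A},\qquad v_i=\lambda u_i,\qquad w_i=\mu_iu_i,\qquad\|u_i\|=1,$$
and two of the $\mu_i$ are zero. For fixed $C^{\mathcal A}$, such vectors $\beta^{\mathcal A}$ form a set of dimension at most
$$1+(|\mathcal A|-k)+(k-2)=|\mathcal A|-1.$$
Outside a null set, the number of active blocks thus falls by at most one from each arc to the next. Every value of $s$ occurs.

Let $b_i$ be inactive on an arc with active set $\mathcal A\ne\emptyset$. If $\|v_i\|=\lambda$ for infinitely many $\lambda$, we obtain infinitely many points with $\mu_i=0$ on the curve of $\ell_{\mathcal A\cup\{b_i\}}$. This contradicts Proposition 4(a). If $v_i=g_i-G_{i\mathcal A}w_{\mathcal A}$ vanishes for infinitely many $\lambda$, then Proposition 4(a) for $\ell_{\mathcal A}$ gives $g_i=0$, which we excluded. ■

**Proof of Theorem 10.** For almost every dataset, all blocks are active for small $\lambda$. By Theorem 6, after applying a block isometry, the competitor has parameters $(C-D_\tau,\beta,\rho)$ with $\sum_i\tau_i=0$ and $C-D_\tau\succ0$.

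Consider the strictly convex losses for which some such $\tau\ne0$ preserves the entire value function. They form a semialgebraic set that is invariant under adding constants. As in the proof of Theorem 6, it suffices to show that this set is null.

Suppose it is not. Use the dual quadratic $q$ of Eq. (3) as a coordinate on strictly convex losses. On an open set, we can choose $\tau=\tau(q)\neq0$ to be $C^1$ and to have constant support $\mathcal N$. Let $k$ be the number of indices in $\mathcal N$. Since $\sum_i\tau_i=0$, we have $2\le k\le m$, and the differentials $d\tau_i$ span a space of dimension at most $k-1$. Fix $q$ in this open set such that Lemma 11 holds and every non-empty restriction satisfies Proposition 4.

The competitor's dual objective is $q(v)+\frac12\sum_i\tau_i\|v_i\|^2$. Both dual problems have unique maximizers over the same compact set, so their values are differentiable in $q$. Differentiating $p=\tilde p$ in the direction of a quadratic $h$ gives
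$$h(v(\lambda))-h(\tilde v(\lambda))=\tfrac12\sum_i\|\tilde v_i(\lambda)\|^2\,d\tau_i(h)\qquad\text{for all }\lambda>0.\tag{12}$$

Put $z=(1,v)$ and $\tilde z=(1,\tilde v)$. As a linear functional of $h$, the left side of Eq. (12) is represented by the matrix
$$E(\lambda)=zz^\top-\tilde z\tilde z^\top.$$
By Eq. (12), these matrices span a space of dimension at most $k-1$. Choose a basis from among them. Each has rank at most two, so the columns of all the $E(\lambda)$ lie in one subspace $\mathcal F$ of dimension at most $2k-2$.

Whenever $v(\lambda)\ne\tilde v(\lambda)$, the vectors $z$ and $\tilde z$ are linearly independent. They then span the column space of $E(\lambda)$, so $z(\lambda)\in\mathcal F$.

Take an arc with exactly $k-1$ active blocks, as provided by Lemma 11, and call its active set $\mathcal A$. By Proposition 4(a) for $\ell_{\mathcal A}$, the vectors $z(\lambda)$ over any infinite subset of this arc span a space of dimension at least $1+|\mathcal A|\ge2k-1$. They cannot all lie in $\mathcal F$. Hence $v=\tilde v$ at all but finitely many points of the arc.

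Since $\mathcal N$ has $k$ elements, some $i\in\mathcal N$ is inactive on the arc. By Lemma 11, we can choose $\lambda$ in the arc with $v=\tilde v$ and $0<\|v_i\|<\lambda$. Eq. (2) then forces $w_i=\tilde w_i=0$. But
$$\tilde w_i=w_i+\tau_iv_i=\tau_iv_i\ne0,$$
a contradiction. So for almost every dataset, $\tau=0$ and the losses are congruent.

Finally, congruence means that $[\tilde XL,\tilde y]$ and $[X,y]$ have the same Gram matrix. If both have $n$ rows, they differ by an orthogonal matrix $U$ acting on the left. ■
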